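# Nearly Tight Size Bounds for Conic Approximations of a CVaR Robust Problem with Quadratic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeda and Kanamori approximate a robust problem based on conditional value-at-risk (CVaR) by Monte Carlo sampling. For their quadratic uncertainty set, the sampled problem is a second-order cone program that grows as the confidence level $\beta$ approaches one. We ask how much any other conic program, with arbitrary auxiliary variables, can save.

We study an explicit instance whose uncertain data are uniform on the unit ball of $\mathbb R^\ell$. We require the optimal value within $\epsilon$ for every nominal linear cost. For fixed $\ell$ and small $\epsilon$, the smallest such second-order cone program, measured by total cone dimension, has size $\min\{(1-\beta)^{-1},\epsilon^{-(\ell+1)/2}\}$ up to a factor $\epsilon^{\pm O(\sqrt\ell)}$. Thus the factor $(1-\beta)^{-1}$ paid by sampling cannot be replaced by a smaller power at the price of a power of $1/\epsilon$ independent of $\ell$. The proof also shows that, for fixed $\ell$ and small $\epsilon$, approximating the positive semidefinite cone of order $\ell$ within $\epsilon$ takes $\epsilon^{-(\ell-k)/2+O(\sqrt\ell)}$ semidefinite blocks of order $k$.

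**Key words.** Robust Optimization, Conditional Value-at-Risk, Monte Carlo Sampling, Extended Formulation, Positive Semidefinite Cone.

## 1 Introduction

An optimization problem with infinitely many possible data is usually solved through a finite convex program, whose size determines its practical value. Takeda & Kanamori [12] replace the worst-case cost of robust optimization by its CVaR at level $\beta$, and then replace the distribution by $N$ samples. Their Theorem 3.3 bounds the error in the optimal value by a quantity of order $M(1-\beta)^{-1}\sqrt{h\log N/N}$, where $M$ bounds the cost and $h$ is a VC dimension. Accuracy $\epsilon$ is thus guaranteed by roughly $(1-\beta)^{-2}\epsilon^{-2}$ samples. Standard variance estimates, as in [5, 13], reduce this to $(1-\beta)^{-1}\epsilon^{-2}$.

Among the uncertainty sets in [12], the quadratic one is special. Its robust problem is a semidefinite program with a large matrix constraint [2], while its sampled CVaR problem needs only second-order cones. One may hope to keep the simple cones and avoid the many samples. Counting scenarios does not settle this, because auxiliary variables can shorten a description enormously. For example, the Euclidean ball of $\mathbb R^\ell$ has a lifted linear approximation with only $O(\ell\log(1/\epsilon))$ inequalities [3].

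We prove that no comparable saving exists for quadratic uncertainty. The following statements hold for fixed $\ell$ and small $\epsilon$. The first two concern an explicit instance with the uniform distribution, and programs that are accurate for every nominal linear cost.

(i). The smallest second-order cone program has size $\min\{(1-\beta)^{-1},\epsilon^{-(\ell+1)/2}\}\,\epsilon^{\pm O(\sqrt\ell)}$. Sampling attains the first term, and a net on the sphere attains the second.

(ii). With semidefinite blocks of order $k$, accuracy $(1-\beta)^{2/(\ell+1)}$ requires at least $(1-\beta)^{-(1-k/\ell)+O(1/\sqrt\ell)}$ blocks.

(iii). Approximating the positive semidefinite cone of order $\ell$ within $\epsilon$ takes $\epsilon^{-(\ell-k)/2+O(\sqrt\ell)}$ blocks of order $k$.

The closest earlier work concerns (iii). Fawzi [6] for $k=2$, and Averkov [1] in general, showed that no exact representation exists when $k<\ell$. Braun, Fiorini, Pokutta & Steurer [4] gave an exponential lower bound for linear approximations of a particular spectrahedron. For the cone itself, Fawzi [7] proved the bound $\exp(c\sqrt\ell)$ when $k=1$, and Song & Parrilo [11] proved $\exp(c\min\{\sqrt\ell,\ell/k\})$ for general $k$.

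These quantitative bounds stay bounded as $\epsilon\to0$, and the last is constant when $k$ is proportional to $\ell$. We determine the exponent of $\epsilon$ up to $O(\sqrt\ell)$ for every $k$. At a suitable inverse polynomial accuracy, this gives the order $\exp(\Theta(\ell\log\ell))$ even for $k=0.99\ell$. At constant accuracy our bound is empty and does not improve on [7, 11].

Our proof starts from the factorization method of Yannakakis [14] and Gouveia, Parrilo & Thomas [8]. It uses the classical principle that most one-dimensional marginals of a square-integrable density are smooth. Related smoothing appears in the work of Klartag & Regev [9]. We measure near-critical sets by Taylor approximation and Bézout's theorem, in the manner of Yomdin [15]. The new step is Proposition 4.3, which bounds the volume of the directions in which a marginal has a double zero.

Section 2 fixes the problem and the class of formulations. Section 3 states the size bounds, and Section 4 proves the lower bound. Section 5 treats regression with measurement error and the semidefinite cone. Section 6 lists what remains open.

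## 2 Preliminaries

Throughout, $\ell\ge2$, and $C,c$ are positive absolute constants that may change from line to line. The norm of a matrix is its spectral norm. Let $\mathbb B$ be the unit ball of $\mathbb R^\ell$, and let $\sigma$ be Lebesgue measure scaled so that $\sigma(\mathbb B)=1$. For a unit vector $w$ and $u$ uniform on $\mathbb B$, the density of $\langle w,u\rangle$ is

$$c_\ell(1-s^2)^{(\ell-1)/2},\qquad \tfrac12\le c_\ell\le\sqrt\ell, \tag{1}$$

where $c_\ell$ is the ratio of the volumes of the unit balls of dimensions $\ell-1$ and $\ell$.

### 2.1 A CVaR Robust Problem with Quadratic Uncertainty

The decision variable is a matrix $Y\in X:=[-2,2]^{\ell\times\ell}$. The cost is $\|Yu\|^2+\langle Q_0,Y\rangle$, where $u$ is uniform on $\mathbb B$ and $Q_0$ is a nominal linear cost. This is the quadratic uncertainty set of [12, Section 2.1], with $R_0=0$ and with $R_j$ extracting the $j$th column of $Y$. On $X$ we have $\|Y\|^2\le M:=4\ell^2$.

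For $\beta\in(0,1)$ put

$$\tau:=1-\beta,\qquad \rho:=\tau^{2/(\ell+1)}.$$

By [10], the CVaR of $\|Yu\|^2$ is

$$\phi_\beta(Y)=\min_{0\le\alpha\le M}F_\beta(Y,\alpha),\qquad F_\beta(Y,\alpha):=\alpha+\tau^{-1}E\big[[\|Yu\|^2-\alpha]^+\big].$$

The problem to be approximated is

$$(P)\qquad \min_{Y\in X}\ \phi_\beta(Y)+\langle Q_0,Y\rangle .$$

The sampled problem $(P_N)$ uses the function $\widehat F_\beta$, in which an average over $N$ samples replaces the expectation.

**Lemma 2.1.** *We have $(1-4\rho)\|Y\|^2\le\phi_\beta(Y)\le\|Y\|^2$.*

*Proof:* The upper bound is clear. For the lower bound we may assume $h:=2\rho\le1$. If $w$ is a top right singular vector of $Y$, then $\|Yu\|^2\ge\|Y\|^2\langle w,u\rangle^2$. The set $\{u\in\mathbb B:|\langle w,u\rangle|\ge1-h\}$ contains two cones of height $h$ and base radius $\sqrt h$. Its probability is therefore at least $2c_\ell h^{(\ell+1)/2}/\ell\ge\tau$. Hence $\phi_\beta(Y)\ge(1-h)^2\|Y\|^2$. ∎

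### 2.2 Conic Formulations

A *block of order $k$* requires an affine function of the variables to lie in a cone $K$. Here $K$ is either the cone of real positive semidefinite matrices of some order at most $k$, or any closed convex cone in a space of dimension at most $k$.

Linear inequalities have order 1, and exponential and power cones have order 3. A second-order cone of dimension $n$ can be written with at most $n$ blocks of order 2. Conversely, a block of order 2 is a second-order cone system of bounded size.

**Definition 2.2.** A *formulation of order $k$ and size $R\ge1$* consists of an affine cost $c(Y,y)$, $R$ blocks of order $k$, and any number of linear equations. The vector $y$ of auxiliary variables may have any length. The formulation has *accuracy $\epsilon$* if, for every $Q_0$,

$$\inf\{c(Y,y)+\langle Q_0,Y\rangle:\ Y\in X,\ (Y,y)\text{ feasible}\}$$

is within $\epsilon$ of the optimal value of $(P)$. The least size of such a formulation is denoted by $R_k(\beta,\epsilon)$.

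The coefficients may depend on $\ell,\beta,\epsilon$ in any way, but not on $Q_0$. Some such restriction is necessary, since a single optimal value is represented by a constant. Sampling meets it, because the uniform estimate of $\widehat F_\beta-F_\beta$ behind [12, Theorem 3.3] is unaffected by $Q_0$.

**Lemma 2.3.** *Let $1\le j\le\ell$ and $0<\eta\le1$. There are at most $2\ell(3/\eta)^{\ell-j}$ subspaces of dimension $j$ such that every unit vector is within distance $\eta$ of one of them.*

*Proof:* Take $\mathbb R^{j-1}\oplus\mathbb Rw$, where $w$ runs through a maximal $\eta$-separated subset of the unit sphere of $\mathbb R^{\ell-j+1}$. Comparing volumes in a spherical shell gives the count. ∎

## 3 Size of Approximate CVaR Robust Problems

### 3.1 Lower Bound

The main theorem is stated here and proved in Section 4.

**Theorem 3.1.** *Let $1\le k\le\ell$ and $\omega:=\max\{\epsilon,(1-\beta)^{2/(\ell+1)}\}\le1/64$. Then*

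$$R_k(\beta,\epsilon)\ \ge\ \big(\ell\log(1/\omega)\big)^{-C\ell}\ \omega^{-(\ell-k)/2+3\sqrt\ell+6}.$$

### 3.2 Upper Bounds and Consequences

Two standard constructions show that Theorem 3.1 is nearly tight.

**Proposition 3.2.** *Let $0<\epsilon\le1$.*

*(i) For some sample of size $N\le C\ell^6\tau^{-1}\epsilon^{-2}\log(\ell/(\tau\epsilon))$, the problem $(P_N)$ is a formulation of order 2, size $(\ell+2)N$ and accuracy $\epsilon$.*

*(ii) If $2\le k\le\ell$ and $\epsilon\ge16\ell^2\rho$, then $R_k(\beta,\epsilon)\le\ell^{C\ell}\epsilon^{-(\ell-k+1)/2}$.*

*Proof:* (i) Put $\eta=\epsilon/(11M)$. The variable $\tau^{-1}[\|Yu\|^2-\alpha]^+$ lies in $[0,M/\tau]$ and has variance at most $MF_\beta/\tau$. By Bernstein's inequality, the bound $|\widehat F_\beta-F_\beta|\le\eta(F_\beta+M)$ fails at a given point with probability at most $2\exp(-3N\tau\eta^2/8)$.

For the stated $N$, some sample therefore satisfies this bound on a whole grid of mesh $\tau\eta$ in $X\times[0,M]$. Both functions are $2M/\tau$-Lipschitz in the maximum norm of the entries, so $|\widehat F_\beta-F_\beta|\le\eta(F_\beta+10M)$ everywhere. After minimizing over $\alpha$, the error is at most $11M\eta=\epsilon$. Each sample needs $\ell$ blocks for the squares and two linear inequalities.

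(ii) Apply Lemma 2.3 with $j=k-1$ and $\eta^2=\epsilon/M$. For each subspace, take a matrix $V$ whose columns are an orthonormal basis. Both $\max_V\|YV\|^2$ and, by Lemma 2.1, $\phi_\beta(Y)$ lie in $[\|Y\|^2-\epsilon,\|Y\|^2]$. Let $a_i^\top$ be the rows of $YV$. Then $\|YV\|^2\le t$ holds exactly when there are matrices $Z_i$ with

$$\sum_{i=1}^\ell Z_i=tI,\qquad\begin{pmatrix}Z_i&a_i\\a_i^\top&1\end{pmatrix}\succeq O .$$

This takes $\ell$ blocks of order $k$ per subspace. ∎

**Corollary 3.3.** *For each $\ell$ there is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $\beta\in(0,1)$,*

$$\epsilon^{3\sqrt\ell+8}N^*\le R_2(\beta,\epsilon)\le\epsilon^{-3}N^*,\qquad N^*:=\min\{(1-\beta)^{-1},\epsilon^{-(\ell+1)/2}\}.$$

*Proof:* We have $N^*=\omega^{-(\ell+1)/2}$ and $\omega\ge\epsilon$. The lower bound follows from Theorem 3.1 if $\omega\le1/64$, and from $R_2\ge1$ otherwise. For the upper bound, use Proposition 3.2(ii) if $\epsilon\ge16\ell^2\rho$. Otherwise $\tau^{-1}\le(4\ell)^{\ell+1}N^*$, and part (i) applies. ∎

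**Corollary 3.4.** *Let $a,b\ge0$, and let $1\le k(\ell)\le\ell$ satisfy $k(\ell)/\ell\to\theta$. Suppose that for every $\ell$ there is $A_\ell$ with*

$$R_{k(\ell)}(\beta,\epsilon)\le A_\ell(1-\beta)^{-a}\epsilon^{-b}\quad\text{for all }\beta,\epsilon\in(0,1).$$

*Then $a\ge1-\theta$.*

*Proof:* Take $\epsilon=\rho$ and let $\beta\to1$. Theorem 3.1 gives $(\ell-k)/2-3\sqrt\ell-6\le a(\ell+1)/2+b$. Now let $\ell\to\infty$. ∎

So the exponent 2 of $(1-\beta)^{-1}$ implied by [12, Theorem 3.3] can be lowered to 1. No formulation with blocks of bounded order lowers it further.

## 4 Lower Bound for Conic Formulations

### 4.1 Proof of Theorem 3.1

A *family of order $k$* is a set of functions on $\mathbb B$ of one of the forms

$$\{z^\top B(\cdot)z:z\in\mathbb R^k\}\qquad\text{or}\qquad\{\langle z,B(\cdot)\rangle:z\in\mathbb R^k\}.$$

Here $B$ is bounded and Borel. Its values are positive semidefinite matrices in the first case and vectors in the second.

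**Theorem 4.1.** *Let $1\le k\le\ell$, $0<\delta\le1/4$ and $\Lambda:=\ell\log(1/\delta)$. Let $\mathcal F_1,\dots,\mathcal F_R$ be families of order $k$. Suppose that for every $u\in\mathbb B$ there are nonnegative functions $b_{i,u}\in\mathcal F_i$ with*

$$\langle u,v\rangle^2\le\sum_{i=1}^Rb_{i,u}(v)\le\langle u,v\rangle^2+\delta^2\qquad(v\in\mathbb B). \tag{2}$$

*Then $R\ge\Lambda^{-C\ell}\delta^{-(\ell-k)+6\sqrt\ell+11}$.*

This is proved in Sections 4.2 and 4.3. The following form of the factorization argument of [8, 14] connects it to formulations.

**Lemma 4.2.** *Let $\mathcal C$ be defined by $R$ blocks of order $k$ and linear equations. For unit vectors $v$, let $w(v)\in\mathcal C$ be Borel in $v$. For unit vectors $u$, let $\lambda_u$ be an affine function that is nonnegative on $\mathcal C$. If*

$$\langle u,v\rangle^2\le\lambda_u(w(v))\le\langle u,v\rangle^2+\delta^2$$

*for all unit $u,v$, then (2) holds with at most $kR+1$ families of order $k$.*

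*Proof:* Write the blocks as $L_i(w)\in K_i$. Restrict to the affine hull of $\mathcal C$, and replace $K_i$ by its smallest face containing $L_i(\mathcal C)$. A relative interior point of $\mathcal C$ is then strictly feasible. Conic duality gives $\lambda_u=c_u+\sum_i\gamma_{i,u}\circ L_i$ on $\mathcal C$, where $c_u\ge0$ and $\gamma_{i,u}$ is linear and nonnegative on the $i$th face.

A face of a semidefinite cone is again a semidefinite cone. For such a block, $\gamma_{i,u}$ is therefore a sum of at most $k$ forms $Z\mapsto z^\top Zz$. Substituting $w=w(v)$ gives at most $kR+1$ nonnegative terms of the required forms.

Extend the terms from the sphere to $\mathbb B$ by homogeneity of degree two in $u$ and in $v$. This preserves the two inequalities. All terms are at most 2. Restricting $z$ to the subspace that yields bounded functions thus loses no term, and it makes each $B$ bounded. ∎

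*Proof of Theorem 3.1:* Take a formulation of size $R$ and accuracy $\epsilon$. For $Y\in X$, let $\tilde\phi(Y)$ be the infimum of $c(Y,y)$ over feasible $y$. Extend $\tilde\phi$ and $\phi_\beta$ by $+\infty$ outside $X$.

Definition 2.2 says that the conjugates of these two convex functions differ by at most $\epsilon$. Hence their biconjugates do too. A proper convex function dominates its biconjugate and agrees with it in the interior of the latter's domain. So $\tilde\phi\ge\phi_\beta-\omega$ on $X$, and $\tilde\phi\le\phi_\beta+\omega$ in the interior of $X$.

Let $\mathcal C$ consist of all $(Y,y,t)$ with $(Y,y)$ feasible, $Y\in X$ and $t\ge c(Y,y)$. It is defined by $R+2\ell^2+1$ blocks. For unit $u$ we have $\|Y\|^2\ge2u^\top Yu-1$. By Lemma 2.1, the function

$$\lambda_u(Y,y,t):=\frac{t+\omega-(1-4\omega)(2u^\top Yu-1)}{2(1-4\omega)}$$

is therefore nonnegative on $\mathcal C$.

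For unit $v$ we have $\tilde\phi(I-vv^\top)\le1+\omega$, so $\mathcal C$ contains a point $w(v)=(I-vv^\top,y(v),1+2\omega)$. Since $\mathcal C$ is closed, the measurable selection theorem lets us take $y(v)$ Borel. Now

$$\lambda_u(w(v))=\langle u,v\rangle^2+\frac{7\omega}{2(1-4\omega)},$$

and the last term is at most $4\omega$. Apply Lemma 4.2 and Theorem 4.1 with $\delta=2\sqrt\omega$. The number of families is at most $C\ell^3R$, and the theorem follows. ∎

### 4.2 Estimate of the Directions with a Double Zero

In the rest of Section 4, $a\lesssim b$ means $a\le\Lambda^{C\ell}b$, and $\sigma$ also denotes outer measure. Integrals in $v$ are over $\mathbb B$. A family $\mathcal F$ of order $k$ has three properties that we will use.

**(F1)** Its linear span has dimension at most $k^2$.

**(F2)** For any finite measure $\nu$ and $0<\eta\le1$, the set $\{b\in\mathcal F:\|b\|_{L^1(\nu)}\le1\}$ contains an $\eta$-net of at most $(5/\eta)^k$ elements.

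**(F3)** There is a probability measure $\mu$ on $\mathbb B$ with $|b|\,\sigma\le k^2\|b\|_{L^1(\sigma)}\,\mu$ for all $b\in\mathcal F$.

Property (F1) is clear. For a linear family, (F2) is the usual volume bound. For $b_z=z^\top Bz$, apply that bound to the seminorm $|z|_\nu=\|b_z\|_{L^1(\nu)}^{1/2}$ and use $\|b_z-b_{z'}\|_{L^1(\nu)}\le|z-z'|_\nu|z+z'|_\nu$. For (F3), take an Auerbach basis $(e_j)$ of the span in $L^1(\sigma)$ and normalize $\sum_j|e_j|\sigma$. If the span is zero, take $\mu=\sigma$.

Put

$$W_r(s):=(r+|s|)^{-3},\qquad S_t(u):=\{v\in\mathbb B:|\langle u,v\rangle|\le t\},\qquad t_0:=C_1\Lambda\delta .$$

The absolute constant $C_1\ge1$ is fixed in the next proof. Note that

$$W_r(x+s)\le(1+|s|/r)^3\,W_r(x). \tag{3}$$

For $b\ge0$, let $\Sigma_t(u,b)$ be the mean of $vv^\top$ under the probability measure proportional to $b\,\sigma$ on $S_t(u)$.

Conditions (b) and (c) below say, roughly, that the marginal of $b_u$ in direction $u$ vanishes to exactly second order at the origin.

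**Proposition 4.3.** *Let $\mathcal F$ be a family of order $k$, let $U\subset\sqrt\ell\,\mathbb B$, and let $L>0$ and $0<\Delta\le1$. Suppose that each $u\in U$ has a function $b_u\in\mathcal F$ with*

*(a) $0\le b_u\le L$;*

*(b) $\int W_\delta(\langle u,v\rangle)\,b_u\,d\sigma\le1$;*

*(c) $\int_{S_{t_0}(u)}b_u\,d\sigma\ge t_0^3/(576\Lambda)$;*

*(d) $\det\Sigma_t(u,b_u)\ge\Delta$ for all $t\ge t_0$.*

*Then $\sigma(U)\lesssim L\Delta^{-1}\delta^{\ell-k-7}$.*

*Proof:* Assume $U\ne\emptyset$. Then (a) and (c) give $L\gtrsim\delta^3$.

**Step 1: few frequencies are large.** Write $\hat f(\xi)=\int e^{i\langle\xi,v\rangle}f(v)\,d\sigma$. For any 1-separated points $\xi_j$,

$$\sum_j|\hat f(\xi_j)|^2\lesssim\|f\|_{L^2(\sigma)}^2 . \tag{4}$$

Indeed, by duality it suffices to show $\int|\sum_jc_je^{i\langle\xi_j,v\rangle}|^2d\sigma\lesssim\sum_j|c_j|^2$. Bound the indicator of $\mathbb B$ by $e^{(1-\|v\|^2)/2}$ and integrate over $\mathbb R^\ell$. Up to a factor $\lesssim1$, this gives the quadratic form with matrix $(e^{-\|\xi_j-\xi_{j'}\|^2/2})$. Its row sums are at most $\sum_{n\ge0}(2n+3)^\ell e^{-n^2/2}\lesssim1$, which proves (4).

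Let $\mathcal P$ be the set of real polynomials of degree at most two that are bounded by 1 in absolute value on $\mathbb B$. Define the symmetric set

$$\Omega:=\{\xi:\ |\widehat{pb_u}(\xi)|>\delta^3\text{ for some }u\in U,\ p\in\mathcal P\}.$$

By (b), $\int b_u\,d\sigma\le8\ell^{3/2}$. Together with (a), this gives $\|pb_u\|_{L^2(\sigma)}^2\lesssim L$. By (F1), the functions $pb_u$ lie in a space of dimension at most $k^2(\ell+1)^2$. If $(f_n)$ is an orthonormal basis of that space, Cauchy–Schwarz gives $\sum_n|\hat f_n(\xi)|^2\gtrsim\delta^6/L$ on $\Omega$. By (4), $\Omega$ is therefore covered by $\lesssim L\delta^{-6}$ unit balls.

For $u\in U$, let $r(u)$ be the largest $r\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$ such that

$$\lambda u\notin\Omega\quad\text{whenever }1/r<|\lambda|\le1/\delta . \tag{5}$$

The condition is vacuous for $r=\delta$. Put $U_r=\{u\in U:r(u)=r\}$.

If $r\le1/2$ and $u\in U_r$, then $\lambda u\in\Omega$ for some $\lambda>1/(2r)$. So $u$ is within $2r$ of the span of the center of one of the unit balls. The part of such a tube in $\sqrt\ell\,\mathbb B$ is covered by $\lesssim1/r$ balls of radius $r$. Hence $U_r$ is covered by $\lesssim L\delta^{-7}$ balls of radius $r$. This also holds for $r>1/2$, since $L\delta^{-7}\gtrsim1$.

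There are $\lesssim1$ values of $r$. It remains to prove, for each closed ball $Q$ of radius $r$, that

$$\sigma(U_r\cap Q)\lesssim\Delta^{-1}\delta^{\ell-k}. \tag{6}$$

If $r\le t_0^2/\delta$, then $\sigma(Q)\lesssim\delta^\ell$ and we are done. We may thus assume $t_0\le t_1:=\sqrt{r\delta}\le r$.

**Step 2: each $u\in U_r$ is a nondegenerate near-critical point.** Fix an even function $\zeta(s)=\int a(\lambda)e^{i\lambda s}d\lambda$ such that $a$ is smooth and supported in $[-1,1]$, $\zeta\ge0$ everywhere, and $\zeta\ge1$ on $[-1,1]$. For example, square the Fourier transform of an even nonnegative bump supported in $[-1/2,1/2]$ and multiply by a constant. Fix also an even smooth cutoff $\chi$, supported in $[-2,2]$ and equal to 1 on $[-1,1]$. Define

$$\zeta_\delta(s):=\delta^{-1}\zeta(s/\delta),\qquad\psi(s):=\int a(\delta\lambda)\chi(r\lambda)e^{i\lambda s}d\lambda .$$

Rescaling and integrating by parts three times gives

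$$|\zeta_\delta^{(j)}|\le C\delta^{2-j}W_\delta\quad(j=0,1),\qquad|\psi^{(j)}|\le C3^jr^{2-j}W_r\quad(j\ge0). \tag{7}$$

Fix $u\in U_r$. For $p\in\mathcal P$ let

$$G_p(s):=\int\zeta_\delta(\langle u,v\rangle+s)\,p\,b_u\,d\sigma,\qquad g_p(s):=\int\psi(\langle u,v\rangle+s)\,p\,b_u\,d\sigma .$$

Their difference is

$$G_p(s)-g_p(s)=\int a(\delta\lambda)(1-\chi(r\lambda))\,e^{i\lambda s}\,\widehat{pb_u}(\lambda u)\,d\lambda .$$

By (5), $|G_p^{(j)}-g_p^{(j)}|\le C\delta^{2-j}$ everywhere for $j=0,1$. Using (b), (3), (7) and $W_r\le W_\delta$, we obtain

$$|g_p(0)|\le C\delta^2,\qquad|g_p'(0)|\le C\delta,\qquad|g_p^{(4)}(s)|\le Cr^{-2}\quad(|s|\le2r). \tag{8}$$

Integrate the Taylor expansion of $g_p$ over $[-t,t]$. The odd terms cancel, and $t^5/r^2\le16t\delta^2$ for $t\le2t_1$. Therefore

$$\Big|\int_{-t}^tG_p(s)\,ds-\frac{t^3}3g_p''(0)\Big|\le Ct\delta^2\qquad(0<t\le2t_1). \tag{9}$$

Let $p\ge0$ and $\delta\le t\le t_1$, and put $m_p(t)=t^{-3}\int_{S_t(u)}p\,b_u\,d\sigma$. Since $\zeta\ge0$, and $\zeta\ge1$ on $[-1,1]$, we have $t^3m_p(t)\le\int_{-2t}^{2t}G_p$.

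In the other direction, $\zeta_\delta(x+s)\le C\delta^2W_\delta(x)$ when $|x|>t$ and $|s|\le t/2$. Splitting the integral in $v$ at $S_t(u)$ and using (b) gives $\int_{-t/2}^{t/2}G_1\le Ct^3m_1(t)+Ct\delta^2$. By (9), these two bounds yield

$$m_p(t)\le\tfrac83g_p''(0)+C\delta^2/t^2,\qquad g_1''(0)\le Cm_1(t)+C\delta^2/t^2 . \tag{10}$$

The constants in (10) do not depend on $C_1$. Use (c), the first inequality with $p=1$ and $t=t_0$, and then the second with $t=t_1$. The result is $m_1(t_1)\ge c/\Lambda-C/(C_1\Lambda)^2$. We fix $C_1$ so large that this is at least $c/(2\Lambda)$.

For a bounded function $b$ define $h_b(y):=\int\psi(\langle y,v\rangle)\,b\,d\sigma$. Let $w$ be a unit vector. The first derivative of $h_{b_u}$ at $u$ in direction $w$ is $g_p'(0)$ with $p=\langle w,v\rangle$. The second derivative is $g_p''(0)$ with $p=\langle w,v\rangle^2$. So (8), and (10) at $t=t_1$, give

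$$\|\nabla h_{b_u}(u)\|\le C\delta,\qquad\nabla^2h_{b_u}(u)\succeq\frac c\Lambda\,\Sigma_{t_1}(u,b_u)-C\frac\delta r\,I . \tag{11}$$

**Step 3: such points have small volume.** Let $u_0$ be the center of $Q$, and let $\nu=\frac18W_r(\langle u_0,v\rangle)\,\sigma$ on $\mathbb B$. By (3) and (b), $\|b_u\|_{L^1(\nu)}\le1$ for $u\in U_r\cap Q$. By (3) and (7), every bounded $b$ satisfies

$$\|D^jh_b(y)\|\le C3^jr^{2-j}\|b\|_{L^1(\nu)}\qquad(y\in Q,\ j\ge0). \tag{12}$$

Take the net of (F2) with $\eta=\delta/r$. It has at most $(5/\delta)^k$ elements. Fix one of them, $b$, and consider those $u\in U_r\cap Q$ with $\|b_u-b\|_{L^1(\nu)}\le\delta/r$.

Let $T$ be the Taylor polynomial of $h_b$ at $u_0$ of degree $d=\lceil C\log(1/\delta)\rceil$. For $j=1,2$, (12) bounds the $j$th derivative of $h_b-T$ on $Q$ by $C3^{d+1}r^{2-j}/(d-1)!\le\delta r^{2-j}$. It also bounds the $j$th derivative of $h_{b_u}-h_b$ by $C\delta r^{1-j}$. So (11) remains true, with larger $C$, when $T$ replaces $h_{b_u}$.

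For a suitable absolute constant $C_2$, the polynomial map

$$\Phi(y):=\nabla T(y)+C_2(\delta/r)(y-u_0)$$

therefore satisfies, by (d), at each point $u$ under consideration,

$$\|\Phi(u)\|\le C\delta,\qquad\det D\Phi(u)\ge(c/\Lambda)^\ell\Delta .$$

Let $Q'$ be the closed set of all points of $Q$ with these two properties. By Bézout's theorem, each value of $\Phi$ has at most $d^\ell$ preimages with nonzero Jacobian. The area formula gives

$$(c/\Lambda)^\ell\Delta\,\sigma(Q')\le\int_{Q'}\det D\Phi\,d\sigma\le d^\ell(C\delta)^\ell .$$

Thus $\sigma(Q')\lesssim\Delta^{-1}\delta^\ell$. Summing over the net proves (6). ∎

### 4.3 Proof of Theorem 4.1

We may assume $R\le\delta^{-\ell}$. We may also assume $\delta\le\Lambda^{-C_0}$ for a large absolute constant $C_0$, since otherwise the claim follows from $R\ge1$. In particular, $t_0\le1/(4\ell)$ and $288\ell^2\delta\le1$.

**Step 1: a partition for each family.** This step will secure condition (d). Let $\mu_i$ be the measure given by (F3) for $\mathcal F_i$. For $A\subset\mathbb B$, let $V(A)$ be the $\sigma$-measure of the closed convex hull of $A\cup(-A)$. Call a Borel set $A$ with $\mu_i(A)>0$ *stable* if either $V(A)\le\delta^\ell$, or

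$$V(A')>\delta^{\sqrt\ell}\,V(A)\quad\text{for all Borel }A'\subset A\text{ with }\mu_i(A')\ge\delta^4\mu_i(A). \tag{13}$$

If a set of positive mass is not stable, pass to a subset that violates (13). After at most $\sqrt\ell+1$ such steps we reach a stable set. It carries at least the fraction $\delta^{4\sqrt\ell+4}$ of the original mass.

Removing stable sets repeatedly, we obtain at most

$$J:=\lceil4\log(1/\delta)\,\delta^{-4\sqrt\ell-4}\rceil$$

disjoint stable sets, which we call the *pieces* of $\mathcal F_i$. The remainder has $\mu_i$-measure at most $\delta^4$.

**Step 2: selection of terms.** Fix $u$ with $1/2\le\|u\|\le1$. For each $i$ and each piece $A$ of $\mathcal F_i$, define

$$m:=t_0^{-3}\int_{A\cap S_{t_0}(u)}b_{i,u}\,d\sigma,\qquad\kappa:=\int_AW_\delta(\langle u,v\rangle)\,b_{i,u}\,d\sigma,\qquad\pi:=\mu_i(A)\int b_{i,u}\,d\sigma .$$

Since $\delta\le t_0$, we have $m\le8\kappa$.

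By (1), the density of $\langle u,v\rangle$ is at most $2\sqrt\ell$ everywhere and at least $1/4$ on $[-t_0,t_0]$. By (2) and (F3), the remainders carry at most $2\ell^2\delta^4$ of the total mass of the $b_{i,u}$. Summing over all pairs $(i,A)$ and using (2), we get

$$\sum m\ge\frac16-\frac{2\ell^2\delta^4}{t_0^3}\ge\frac1{12},\qquad\sum\kappa\le4\sqrt\ell\int_0^1\frac{ds}{\delta+s}\le8\Lambda,\qquad\sum\pi\le2 .$$

Call $(i,A)$ *good for $u$* if

$$72m\ge\frac\kappa{8\Lambda}+\frac\pi2+\frac1{RJ}. \tag{14}$$

The other pairs contribute at most $3/72$ to $\sum m$. Consequently

$$\sum_{\text{good}}\kappa\ge\frac1{192},\qquad\text{and}\qquad\frac1{576RJ}\le\kappa\le8\Lambda\ \text{ for each good pair}. \tag{15}$$

**Step 3: one pair serves few directions.** Fix $(i,A)$ and $\kappa_0>0$. Let $U(i,A,\kappa_0)$ be the set of $u$ with $1/2\le\|u\|\le1$ for which this pair is good and $\kappa\ge\kappa_0$. We claim that

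$$\kappa_0\,\sigma\big(U(i,A,\kappa_0)\big)\lesssim\delta^{\ell-k-7-2\sqrt\ell}. \tag{16}$$

If $V(A)\le\delta^\ell$, then $\kappa\le2\delta^{\ell-3}$ for every $u$, and (16) follows. Otherwise (13) holds. John's theorem, applied to the closed convex hull of $A\cup(-A)$, gives a symmetric positive definite matrix $E$ with

$$A\subset E\mathbb B,\qquad\|E\|\le\sqrt\ell,\qquad\det E\le\ell^{\ell/2}V(A).$$

Take $u\in U(i,A,\kappa_0)$ and $t\ge t_0$. Let $\nu$ be the probability measure proportional to $b_{i,u}\sigma$ on $A\cap S_t(u)$. Its second moment matrix $\Sigma$ is nonsingular, because $\nu$ has a density. By (F3) and the inequality $m\ge\pi/144$ from (14),

$$\nu\le144\,\ell^2t_0^{-3}\,\mu_i/\mu_i(A).$$

By Markov's inequality, the set $A'=\{v\in A:v^\top\Sigma^{-1}v\le2\ell\}$ has $\nu(A')\ge1/2$. Hence $\mu_i(A')\ge t_0^3\mu_i(A)/(288\ell^2)\ge\delta^4\mu_i(A)$. Also $V(A')\le(2\ell)^{\ell/2}\sqrt{\det\Sigma}$. Now (13) gives

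$$\det(E^{-1}\Sigma E^{-1})\ge\Delta:=(2\ell^2)^{-\ell}\delta^{2\sqrt\ell}. \tag{17}$$

Change variables by $u'=Eu$ and $v=Ev'$, so that $\langle u,v\rangle=\langle u',v'\rangle$. Put

$$b_{u'}(v'):=\frac{\det E}{\kappa}\,(\mathbf 1_Ab_{i,u})(Ev').$$

These functions are supported in $\mathbb B$ and belong to a single family of order $k$. The points $u'$ lie in $\sqrt\ell\,\mathbb B$. The hypotheses of Proposition 4.3 hold as follows:

- (a) holds with $L=2\det E/\kappa_0$, by (2);
- (b) holds by the definition of $\kappa$;
- (c) holds because (14) gives $m\ge\kappa/(576\Lambda)$;
- (d) is (17).

We conclude that

$$\det E\cdot\sigma\big(U(i,A,\kappa_0)\big)\lesssim\frac{\det E}{\kappa_0}\,\Delta^{-1}\delta^{\ell-k-7},$$

which is (16).

**Step 4: summation.** Let $\kappa_0$ run through the powers of two in $[1/(1152RJ),8\Lambda]$. There are $\lesssim1$ of them. By (15), every $u$ with $1/2\le\|u\|\le1$ satisfies

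$$\sum_{i,A,\kappa_0}2\kappa_0\,\mathbf 1\{u\in U(i,A,\kappa_0)\}\ge\frac1{192}.$$

Enlarge each set to a measurable set of the same outer measure, and integrate over this shell, whose measure is at least $3/4$. By (16), $1\lesssim RJ\delta^{\ell-k-7-2\sqrt\ell}$. Since $J\lesssim\delta^{-4\sqrt\ell-4}$, the theorem follows. ∎

## 5 Applications

### 5.1 Linear Regression with Measurement Error

Following [12, Section 5.2.2], let an observation be $(x_i^\circ,y_i^\circ)+D_iu$, where $i$ is uniform among $m$ nominal data and $u$ is uniform on $\mathbb B$. The need for large formulations depends on the dimension of the response.

For a scalar response, sampling is easy to improve. Given $i$, the residual $y-\langle w,x\rangle-b$ has the law of $r_i+s_i\xi$. Here $r_i$ is the nominal residual, $s_i=\|D_i^\top(-w,1)\|$, and $\xi$ has density (1). Round $\xi$ toward zero to a multiple $\bar\xi$ of $\eta\in(0,1]$. This changes the CVaR of the absolute residual by at most $\eta\max_is_i$.

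The function $s\mapsto E[[|r_i+s\bar\xi|-\alpha]^+]$ is even and convex, so it is nondecreasing for $s\ge0$. The equation defining $s_i$ may therefore be relaxed to a second-order cone constraint. The CVaR term is then represented by $O(m(\ell+1/\eta))$ blocks of order 2, whatever the value of $\beta$.

Now take a response in $\mathbb R^\ell$ with loss $\|y-Yx\|^2$. A single nominal datum at the origin, with input error $u$, already gives the CVaR term $\phi_\beta(Y)$. By Corollary 3.3, approximating this term on $X$ within $(1-\beta)^{2/(\ell+1)}$ takes $(1-\beta)^{-1\pm O(1/\sqrt\ell)}$ blocks of order 2 as $\beta\to1$.

### 5.2 The Positive Semidefinite Cone

Let $\mathcal D$ be the set of positive semidefinite matrices of order $\ell$ and trace one. Consider systems of blocks of order $k$ and linear equations whose solution set projects onto a set $\mathcal K$ of symmetric matrices with

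$$\mathcal D\subset\mathcal K\subset\{Z:\lambda_{\min}(Z)\ge-\epsilon\}.$$

Let $R_k^{\rm psd}(\epsilon)$ be the least number of blocks in such a system.

**Theorem 5.1.** *For $1\le k\le\ell$ and $0<\epsilon\le1/16$,*

$$\big(\ell\log(1/\epsilon)\big)^{-C\ell}\,\epsilon^{-(\ell-k)/2+3\sqrt\ell+6}\ \le\ R_k^{\rm psd}(\epsilon)\ \le\ \ell^{C\ell}\,\epsilon^{-(\ell-k)/2}.$$

*Proof:* For the lower bound, take $\lambda_u(Z)=u^\top Zu+\epsilon$, and let $w(v)$ be a Borel lift of $vv^\top$. Apply Lemma 4.2 and Theorem 4.1 with $\delta=\sqrt\epsilon$.

For the upper bound, use Lemma 2.3 with $j=k$ and $\eta^2=\epsilon/(2\ell)$. Require that $Z$ have trace one and be positive semidefinite on each subspace. Suppose $\lambda_{\min}(Z)=-\lambda<0$. Then $\lambda_{\max}(Z)\le1+(\ell-1)\lambda$. Project a bottom eigenvector onto a subspace within distance $\eta$, normalize it, and evaluate $Z$ on the result. This gives $\lambda\le\eta^2(1+\ell\lambda)$, so $\lambda\le\epsilon$. ∎

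For fixed $\ell\ge64$, linear and second-order cone approximations of $\mathcal D$ must therefore grow like a positive power of $1/\epsilon$. The logarithmic growth obtained in [3] for the ball is impossible here. Also, let $A$ be a sufficiently large absolute constant, $\epsilon=\ell^{-A}$ and $k\le0.99\ell$. Then $R_k^{\rm psd}(\epsilon)=\exp(\Theta(\ell\log\ell))$ as $\ell\to\infty$.

## 6 Conclusions

For the quadratic instance $(P)$, the better of sampling and a net on the sphere gives a smallest second-order cone approximation, up to a factor $\epsilon^{-O(\sqrt\ell)}$ for fixed $\ell$ and small $\epsilon$. The distribution is uniform and known, so the obstruction comes from the shape of the objective function and not from statistical error.

Several questions remain. Theorem 3.1 gives nothing when $\ell-k\le6\sqrt\ell+12$, and we do not know whether the loss $O(\sqrt\ell)$ can be reduced to a constant. For $k$ proportional to $\ell$, our matching construction requires $\epsilon\ge16\ell^2(1-\beta)^{2/(\ell+1)}$. Finally, our bounds concern formulations fixed before the nominal cost is known. They do not restrict methods, such as cutting planes, that generate constraints for a given cost.
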